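\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\Hp}{\mathrm{H}_{\mathbf{P}}}
\newcommand{\Nat}{\mathcal{N}}
\newcommand{\Leb}{\mathrm{L}}
\newcommand{\Cont}{\mathrm{C}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mon}{mon}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

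\begin{document}

\title{Characterizing the Reproducing Kernels of Generalized Sobolev Spaces with Countably Many Differential Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye proved that, under suitable conditions, the generalized Sobolev space of a finite vector differential operator $\vP$ is the reproducing-kernel Hilbert space of a Green function of $\vP^{\ast T}\vP$. We extend this theorem to countable $\vP$, with necessary and sufficient conditions, and then address its converse. For radial kernels in every dimension, with no regularity assumption, we determine exactly which ones arise: the logarithmic integral of the reciprocal spectral density must equal the supremum of the logarithmic integrals of its polynomial minorants. For kernels without any symmetry, whose spectral density decays faster than every power and has a convergent logarithmic integral, we compute the distortion between the reproducing-kernel Hilbert space and the class of generalized Sobolev spaces. It is the least $A$ such that $\norm{f}\le A\norm{g}$ whenever $\norm{Qf}_2\le\norm{Qg}_2$ for all differential operators $Q$. For log-convex decay both results become explicit statements about entire functions of exponential type zero.
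\end{abstract}

\section{Introduction}

Interpolation by translates of a positive definite function $\Phi$ is optimal in the reproducing-kernel Hilbert space $\Nat_\Phi$, and the standard error bounds are expressed in its norm (see \cite{Wen05}). It is therefore useful to know when this norm measures nothing but derivatives.

Ye \cite{Ye11} gave the question a precise setting. A vector $\vP=(P_1,P_2,\ldots)^T$ of differential operators with real constant coefficients induces the \emph{generalized Sobolev space}
\[
\Hp:=\Big\{f\in\Leb_2(\Rd)\text{ real-valued}:\ \norm{f}_{\Hp}^2:=\sum_n\norm{P_nf}_2^2<\infty\Big\}.
\]
The main theorem of \cite{Ye11} assumes that $\vP$ is finite, that the symbol of $L=\vP^{\ast T}\vP$ has no real zeros and an integrable reciprocal, and that $L$ has an even, continuous, integrable Green function $G$. It concludes that $G$ is positive definite and $\Nat_G\equiv\Hp$. Here and below $\equiv$ means equality of spaces and of inner products. The Gaussian, which needs infinitely many operators, is treated there by a separate argument.

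Fasshauer and Ye \cite{FasYe11} extended the theorem to distributional operators and conditionally positive definite functions, and Unser \cite{Uns26} constructs native spaces for a general class of admissible operators. Novak, Ullrich, Wo\'zniakowski and Zhang \cite{NUWZ18} computed kernels for Sobolev spaces of infinite order in the sense of Dubinskij \cite{Dub86}, where the $P_n$ are multiples of the derivatives $D^\alpha$. These results lead from operators to kernels. The opposite direction is immediate if arbitrary Fourier multipliers are admitted \cite{SSM98}. For differential operators it is not, and it is the main subject of this paper.

We begin with Theorem~\ref{t:direct}, which contains Ye's theorem. It allows countable $\vP$ and replaces the hypotheses by a necessary and sufficient one. Its proof is elementary. The two main results are converses. Theorem~\ref{t:distortion} concerns smooth kernels whose spectral density has a convergent logarithmic integral, a regime in which polynomials fail to be dense and the possible norms are severely restricted. Every generalized Sobolev norm is evidently \emph{monotone}: if $\norm{Qf}_2\le\norm{Qg}_2$ for all differential operators $Q$, then $\norm f\le\norm g$. We show that, up to a factor arbitrarily close to one, this is the only restriction, and we prove the corresponding statement for every value of the monotonicity constant. Theorem~\ref{t:radial} characterizes all radial $\Phi$ with $\Nat_\Phi\equiv\Hp$ for some $\vP$. Theorem~\ref{t:logconvex} makes both criteria explicit for log-convex decay. Examples~\ref{ex:dips} and~\ref{ex:motzkin} show that its simplest form fails without log-convexity or without radial symmetry.

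Our tools come from Bernstein's problem on weighted polynomial approximation (see \cite[Chapter~VI]{Koo88}). The supremum in Theorem~\ref{t:radial} is the one whose divergence characterizes density of polynomials in the theorem of Akhiezer and Bernstein \cite{AkhBer53}; here its finite values matter as well. Reciprocal spectral densities of exponential type zero appear in the work of Levinson and McKean \cite{LevMcK64} on the Markov property. Further sources are credited where they are used.

\section{Background}\label{s:background}

Let $X=\{x_1,\ldots,x_N\}\subset\Rd$ consist of distinct points. If $\Phi$ is positive definite (always meant in the strict sense), exactly one function $s_{f,X}=\sum_jc_j\Phi(\cdot-x_j)$ agrees with $f$ on $X$, and it has the least $\Nat_\Phi$-norm among all interpolants \cite[Theorem~13.2]{Wen05}. An identity $\Nat_\Phi\equiv\Hp$ thus says that $s_{f,X}$ is the spline minimizing $\sum_n\norm{P_ns}_2^2$. Infinite vectors can behave quite differently from finite ones.

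\begin{example}\label{ex:sinc}
On $\RR$ let $P_n:=\sqrt{n+1}\,(D^n+D^{n+2})$, $n\ge0$. The squared moduli of the symbols add up to $(1-t^2)^2\sum_n(n+1)t^{2n}$. This is $1$ for $|t|<1$, $0$ for $|t|=1$ and $\infty$ for $|t|>1$. Hence $\Hp$ is the Paley--Wiener space with its $\Leb_2$-norm. Its kernel $\sin x/(\pi x)$ is not integrable, and by Theorem~\ref{t:direct} it is not a Green function of $\vP^{\ast T}\vP$.
\end{example}

\section{Positive Definite Functions, Weights and Entire Functions}

This section fixes notation and collects standard facts.

\subsection{Weights and Reproducing-Kernel Hilbert Spaces}

We write $\kappa:=(2\pi)^{-d/2}$ and $\hat f(\xi):=\kappa\int f(x)e^{-ix\cdot\xi}\ud x$. The symbol $|\cdot|$ denotes the Euclidean or $\ell_2$-norm, $u\asymp v$ means $C^{-1}v\le u\le Cv$, and $0\cdot\infty=1/\infty=0$.

\begin{definition}
A \emph{weight} is an even lower semicontinuous function $w:\Rd\to(0,\infty]$ with $\inf w>0$ that is finite on a set of positive measure. It is \emph{rapid} if every polynomial is $o(w)$ at infinity. We say that $\Phi$ \emph{has the weight} $w$ if $1/w\in\Leb_1$ and
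\begin{equation}\label{e:weight}
\Phi(x)=(2\pi)^{-d}\int_{\Rd}\frac{e^{ix\cdot\xi}}{w(\xi)}\ud\xi .
\end{equation}
\end{definition}

Every integrable positive definite function has the weight $\kappa/\hat\Phi$. As $\Phi$ determines $w$ only almost everywhere, we always choose the version $\sup_{r>0}\operatorname{ess\,inf}_{B(\xi,r)}w$. It is lower semicontinuous, at least $w$ everywhere, and at most $w$ almost everywhere (consider rational balls). With this choice, a continuous function that is at most $w$ almost everywhere is at most $w$ everywhere, and the weight of a radial $\Phi$ is radial.

If $\Phi$ has the weight $w$, then $\Phi$ is positive definite, since a nontrivial exponential sum vanishes only on a null set. Moreover (cf.\ \cite[Theorem~10.12]{Wen05})
\begin{equation}\label{e:native}
\Nat_\Phi=\Big\{f\in\Leb_2\text{ real-valued}:\ \norm f_\Phi^2:=\int|\hat f|^2w<\infty\Big\}.
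\end{equation}
Indeed, this space is complete because $\inf w>0$, its elements have integrable Fourier transforms by the Cauchy--Schwarz inequality, and the reproducing property is Fourier inversion. For even measurable $u_1,u_2:\Rd\to[0,\infty]$ we have
\begin{equation}\label{e:compare}
\int|\hat f|^2u_1\le\int|\hat f|^2u_2\ \text{ for all real }f\in\Leb_2
\quad\Longleftrightarrow\quad u_1\le u_2\ \text{ a.e.},
\end{equation}
as one sees by letting $\hat f$ be the indicator of a bounded symmetric set on which $u_2$ is bounded and smaller than $u_1$.

\subsection{Logarithmic Integrals and Entire Functions}

For $u\ge0$ on $\Rd$ and $y>0$ put
\[
I_y(u):=\int_{\Rd}\log u(\xi)\prod_{j=1}^d\frac{y}{\pi(\xi_j^2+y^2)}\ud\xi,\qquad I(u):=I_1(u).
\]
If $u\ge1$ and $y\ge1$, then $I_y(u)\le y^dI(u)$. If moreover $d=1$ and $I(u)<\infty$, then $I_y(u)=o(y)$ as $y\to\infty$, by dominated convergence.

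An entire function $f$ on $\CC^d$ is \emph{of type zero} if $\log^+|f(z)|=o(|z|)$, and \emph{real} if it is real on $\Rd$. We use the following facts in one variable (see \cite[Chapters~6 and~7]{Boa54} and \cite[Chapter~III]{Koo88}).
\begin{itemize}
\item[(E1)] A function of type zero that is $O(1+|z|^n)$ on a line is a polynomial of degree at most $n$.
\item[(E2)] If $f$ is of type zero and $|f|^2\le W$ on $\RR$, where $W\ge1$ and $I(W)<\infty$, then $|f(iy)|^2\le\exp I_y(W)$ for $y>0$.
\item[(E3)] (Akhiezer.) If $V$ is of type zero, $V\ge1$ on $\RR$ and $I(V)<\infty$, then $V=f_1^2+f_2^2$ with real $f_1,f_2$ of type zero.
\item[(E4)] If $f\not\equiv0$ is of exponential type and bounded on $\RR$, then $I(|f|)>-\infty$.
\end{itemize}
A polynomial $q\ge0$ on $\RR$, $q\neq0$, equals $|h|^2$ for a polynomial $h$ without zeros in the open upper half-plane, and there $\log|h|^2$ is the Poisson integral of $\log q$. Finally, for a real measure $\nu$ on $\RR$ we write $\cC_g(z):=\int g(t)(t-z)^{-1}\ud\nu(t)$. If $\nu$ annihilates all polynomials, then
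\begin{equation}\label{e:cauchy}
h(z)\,\cC_1(z)=\cC_h(z),\qquad z\notin\RR,
\end{equation}
for each polynomial $h$, because $(h(t)-h(z))/(t-z)$ is a polynomial in $t$.

\section{Connecting Reproducing-Kernel Hilbert Spaces to Countable Vector Differential Operators}

\subsection{Green Functions and Generalized Sobolev Spaces}

Differential operators always have real constant coefficients. Let $\hat p_n$ be the symbol of $P_n$, so that $\widehat{P_nf}=\hat p_n\hat f$, and let $P_n^\ast$ be the operator with symbol $\overline{\hat p_n}$. We call
\[
l:=\lim_{N\to\infty}l_N,\qquad l_N:=\sum_{n\le N}|\hat p_n|^2,
\]
the \emph{symbol} of $L=\vP^{\ast T}\vP$. It is even and lower semicontinuous, it may be infinite, and it is positive almost everywhere unless $\vP=0$. By Plancherel's theorem, $\norm f_{\Hp}^2=\int|\hat f|^2l$.

If a real polynomial $r$ has even part $r_e$ and odd part $r_o$, then $r_e+ir_o$ is the symbol of a differential operator, and $|r_e+ir_o|^2$ is the even part of $r^2$. Hence \emph{the possible symbols $l$ are exactly the even parts of series of squares of real polynomials.}

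\begin{definition}
A tempered distribution $G$ is a \emph{Green function} of $L$ if $\sum_{n\le N}P_n^\ast P_nG\to\delta_0$ in the sense of tempered distributions.
\end{definition}

\begin{theorem}\label{t:direct}
Let $\vP$ be finite or countable.
\begin{itemize}
\item[(a)] Suppose $\Hp\ne\{0\}$. Then $\Hp$ is a reproducing-kernel Hilbert space of continuous functions if and only if $1/l\in\Leb_1\cap\Leb_\infty$. In that case $l$ agrees almost everywhere with the weight of a positive definite function $G$, and $\Nat_G\equiv\Hp$.
\item[(b)] This $G$ is a Green function of $L$ if and only if $l<\infty$ almost everywhere.
\item[(c)] If $L$ has a continuous integrable Green function, then the conditions in (a) and (b) hold, and that Green function is $G$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $1/l\in\Leb_1\cap\Leb_\infty$, then for small $c>0$ the weight $\max(l,c)$ equals $l$ almost everywhere, and \eqref{e:native} applies. Conversely, let $\Hp$ be a reproducing-kernel Hilbert space. Then $\vP\ne0$, so $l>0$ almost everywhere. If $f_k\to0$ in $\Hp$ and $f_k\to f$ in $\Leb_2$, Fatou's lemma gives $\int|\hat f|^2l=0$, so $f=0$. The closed graph theorem and \eqref{e:compare} now give $1/l\in\Leb_\infty$. Let $B$ be a ball about the origin and $\hat f:=1_B/l$. Then $f(0)=\kappa\int_B1/l$ and $\norm f_{\Hp}^2=\int_B1/l$. As evaluation at $0$ is bounded, $\int_B1/l$ is bounded independently of $B$.

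(b) The Fourier transform of $\sum_{n\le N}P_n^\ast P_nG$ is $\kappa l_N/l$. It converges boundedly, almost everywhere, to $\kappa1_{\{l<\infty\}}$, whereas $\hat\delta_0=\kappa$.

(c) The Fourier transform $u$ of the Green function is bounded and continuous, and $\int l_Nu\gamma\to\kappa\int\gamma$ for $\gamma\in\Cont_c^\infty$. In particular $\vP\neq0$. Taking $\gamma\ge0$ supported in one of the open sets $\{\Imag u>0\}$, $\{\Imag u<0\}$, $\{\Real u<0\}$, we see by monotone convergence that these sets are empty. So $u\ge0$, and monotone convergence gives $lu=\kappa$ almost everywhere. Thus $l<\infty$ and $u=\kappa/l$ almost everywhere. A continuous integrable function with nonnegative Fourier transform has an integrable Fourier transform \cite[Chapter~I, Corollary~1.26]{SteWei71}. Fourier inversion finishes the proof.
\end{proof}

Part (c) is Ye's theorem with the finiteness of $\vP$, both conditions on the symbol and the evenness of $G$ removed. By part (a), only functions $\Phi$ that have a weight can satisfy $\Nat_\Phi\equiv\Hp$, so nothing is lost by restricting the converse problem to them. The problem is unchanged when $\Phi$ is multiplied by a positive constant. \emph{In the rest of this section we therefore assume that all weights are at least $1$.}

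\subsection{Polynomial Minorants of a Weight}

\begin{lemma}\label{l:growth}
If $p$ is a complex polynomial on $\CC^d$ and $|z|\le y$, then
\[
\log^+|p(z)|\le3^dI_y(\max(1,|p|)).
\]
\end{lemma}

\begin{proof}
Let $d=1$ and $x=\Real z$. Moving each zero $\lambda$ of $p$ to $\Real\lambda-i|\Imag\lambda|$ gives a polynomial $h$ with $|h|=|p|$ on $\RR$ and $|p(z)|\le|h(x+iy)|$. Now $\log|h(x+iy)|$ is the Poisson integral of $\log|p|$, and $t^2+y^2\le3((t-x)^2+y^2)$. For $d>1$ apply this in each variable in turn.
\end{proof}

Let $\Sigma$ be the cone of finite sums of squares of real polynomials on $\Rd$. Let $\cK(w)$ be the closure of $\{\sigma\in\Sigma:\sigma\le w\}$ under locally uniform convergence on $\Rd$, and $\cD(w):=\bigcup_{M>0}M\cK(w)$. Both sets are convex. A \emph{vector polynomial} is a map $\Rd\to\ell_2$ whose components are real polynomials, only finitely many of them nonzero.

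\begin{lemma}\label{l:compact}
If $I(w)<\infty$, then $\cK(w)$ is compact. Every $u\in\cK(w)$ equals $|F|^2$ on $\Rd$, where $F$ is the limit in $\ell_2$-norm, locally uniformly on $\CC^d$, of vector polynomials $F_k$ with $|F_k|^2\le w$ on $\Rd$. Moreover
\begin{equation}\label{e:growth}
\log|F(z)|^2\le3^dI_y(w),\qquad|z|\le y.
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma_k\in\Sigma$, $\sigma_k\le w$, and write $\sigma_k=|F_k|^2$ with $F_k=\sum_\alpha c_{k,\alpha}\xi^\alpha$. Enumerate the multi-indices. By the Gram--Schmidt process we may apply an isometry to $F_k$ so that its $j$-th coefficient lies in the span of the first $j$ unit vectors of $\ell_2$, for every $j$. Lemma~\ref{l:growth}, applied to the inner products of $F_k$ with complex unit vectors, shows that each $F_k$ satisfies \eqref{e:growth}. By Cauchy's estimates $|c_{k,\alpha}|\le C_rr^{-|\alpha|}$ for every $r>0$, uniformly in $k$. For fixed $\alpha$ the $c_{k,\alpha}$ lie in a bounded subset of a finite-dimensional space. Along a diagonal subsequence all coefficients converge, and hence the $F_k$ converge locally uniformly in norm. All assertions follow.
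\end{proof}

The next lemma is a standard gliding hump argument.

\begin{lemma}\label{l:hump}
Let $\rho$ be a rapid weight. Let $F_k$ be scalar or vector polynomials with $|F_k|\le M\rho$ that converge locally uniformly on $\Rd$ to $F$, where $|F|\le\rho$. After passing to a subsequence, there are radii $0=R_1<R_2<\cdots\to\infty$ such that
\begin{equation}\label{e:hump}
\sum_{k\le j}|F_k(\xi)|+\sum_{k>j}|F_k(\xi)-F(\xi)|\le(M+1)\rho(\xi)\qquad\text{if }R_j\le|\xi|<R_{j+1}.
\end{equation}
The polynomials $(F_1+\cdots+F_J)/(J+M+1)$ are bounded by $\rho$ and converge locally uniformly to $F$.
\end{lemma}

\begin{proof}
Given $R_k$, choose the $k$-th term so that $|F_k-F|\le2^{-k}$ for $|\xi|<R_k$. Then choose $R_{k+1}>R_k+1$ so that $|F_k|\le2^{-k}\rho$ for $|\xi|\ge R_{k+1}$. In \eqref{e:hump} the term with $k=j$ is at most $M\rho$, and every other term is at most $2^{-k}\rho$. It follows that $|F_1+\cdots+F_J|\le(J+M+1)\rho$. The convergence is that of Ces\`aro means.
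\end{proof}

Taking $\rho=w$ and scalar polynomials from $\Sigma$, we obtain for every rapid weight
\begin{equation}\label{e:ball}
\{u\in\cD(w):u\le w\}=\cK(w).
\end{equation}

A limit of sums of squares is not given as a \emph{series} of squares, since the difference of two sums of squares need not be a sum of squares. The following construction overcomes this at an arbitrarily small cost. The slow rotation in it is in the spirit of Berg's gradual exchange technique in operator theory \cite{Ber75}.

\begin{lemma}\label{l:rotate}
Let $w$ be rapid with $I(w)<\infty$, and let $u\in\cK(w)$ and $\eta>0$. There is a series $l$ of squares of real polynomials with $|\sqrt l-\sqrt u|\le2\eta\sqrt w$ wherever $w<\infty$.
\end{lemma}

\begin{proof}
Take $F_k\to F$ from Lemma~\ref{l:compact}, and arrange \eqref{e:hump} with $\rho=\sqrt w$ and $M=1$. Let $a_k=(a_{k,m})_{m\ge1}$, $k\ge1$, be unit vectors in $\ell_2$ that move from $e_1$ to $e_2$ along a quarter circle in finitely many steps, then from $e_2$ to $e_3$, and so on, always with $|a_k-a_{k+1}|\le\eta$. For fixed $m$ we have $a_{k,m}=0$ for all large $k$. Therefore
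\[
T_m:=\sum_k(a_{k,m}-a_{k+1,m})F_k
\]
is a vector polynomial, and $l:=\sum_m|T_m|^2$ is a series of squares.

Fix $\xi$ with $R_j\le|\xi|<R_{j+1}$. Put $r_k:=F_k(\xi)$ for $k\le j$ and $r_k:=F_k(\xi)-F(\xi)$ for $k>j$. Telescoping gives
\[
T_m(\xi)=a_{j+1,m}F(\xi)+\sum_k(a_{k,m}-a_{k+1,m})r_k .
\]
Regard both terms on the right as $\ell_2$-valued sequences in $m$. The first has norm $|F(\xi)|=\sqrt{u(\xi)}$. By Minkowski's inequality and \eqref{e:hump}, the second has norm at most $\eta\sum_k|r_k|\le2\eta\sqrt{w(\xi)}$.
\end{proof}

\subsection{Monotone Norms and Generalized Sobolev Spaces}

\begin{definition}
Let $\Phi$ have the weight $w$. The \emph{distortion} $\dist(\Phi)\in[1,\infty]$ is the infimum of all $A$ for which there is a finite or countable $\vP$ with $\Hp=\Nat_\Phi$ and
\[
\norm f_{\Hp}\le\norm f_\Phi\le A\norm f_{\Hp},\qquad f\in\Nat_\Phi.
\]
If $w$ is rapid, the \emph{monotonicity constant} $\mon(\Phi)\in[1,\infty]$ is the least $A$ such that $\norm f_\Phi\le A\norm g_\Phi$ for all $f,g\in\Nat_\Phi$ that satisfy $\norm{Qf}_2\le\norm{Qg}_2$ for every differential operator $Q$.
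\end{definition}

By \eqref{e:compare} the condition on $\vP$ means $l\le w\le A^2l$ almost everywhere. The distortion is finite exactly when $\Nat_\Phi$ coincides as a set with some $\Hp$: adjoin the identity to $\vP$ and use the closed graph theorem.

\begin{theorem}\label{t:distortion}
Let $\Phi$ be a function on $\Rd$, $d\ge1$, with a rapid weight $w$ such that $I(w)<\infty$. Then
\[
\dist(\Phi)=\mon(\Phi).
\]
For $1\le A<\infty$, this number is at most $A$ if and only if some $u\in\cK(w)$ satisfies $w\le A^2u$ almost everywhere.
\end{theorem}

\begin{proof}
Suppose $\dist(\Phi)\le A$, and take $\vP$ for some $A'>A$. If $\norm{Qf}_2\le\norm{Qg}_2$ for all $Q$, then $\norm f_\Phi\le A'\norm f_{\Hp}\le A'\norm g_{\Hp}\le A'\norm g_\Phi$. Hence $\mon(\Phi)\le A$.

Next suppose $\mon(\Phi)\le A$. Note that $w<\infty$ almost everywhere. In the real space $\Leb_\infty(\Rd)$ consider
\[
\Gamma:=\{u/w:u\in\cD(w)\},\qquad B:=\{b:A^{-2}\le b\le1\text{ a.e.}\}.
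\]
By \eqref{e:ball}, the convex cone $\Gamma$ meets the closed unit ball in the image of $\cK(w)$ under $u\mapsto u/w$. This map is weak-star continuous on $\cK(w)$ by dominated convergence, so the image is weak-star compact by Lemma~\ref{l:compact}. By the Krein--\v Smulian theorem $\Gamma$ is weak-star closed. The set $B$ is convex and weak-star compact.

Assume that $\Gamma\cap B=\emptyset$. Then some $a\in\Leb_1$ satisfies $\int a\gamma\ge0$ for all $\gamma\in\Gamma$ and $\sup_{b\in B}\int ab<0$. Both sets are invariant under $\xi\mapsto-\xi$, so we may take $a$ even. In terms of the positive and negative parts of $a$, the second inequality reads $\int a_->A^2\int a_+$. Define $f,g\in\Nat_\Phi$ by
\[
\hat f:=(a_-/w)^{1/2},\qquad\hat g:=(a_+/w)^{1/2}.
\]
Then $\norm f_\Phi>A\norm g_\Phi$. If $Q$ has the symbol $\hat q$, then $|\hat q|^2\in\Sigma$, and $\Sigma\subset\cD(w)$ because $w$ is rapid. Thus
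\[
\norm{Qg}_2^2-\norm{Qf}_2^2=\int a\,|\hat q|^2/w\ge0,
\]
contrary to $\mon(\Phi)\le A$. So $\Gamma$ meets $B$, which gives $u\in\cK(w)$ with $w\le A^2u$ almost everywhere.

Finally, given such a $u$ and $0<\eta<1/(2A)$, Lemma~\ref{l:rotate} provides a series of squares with
\[
(A^{-1}-2\eta)^2w\le l\le(1+2\eta)^2w\quad\text{a.e.}
\]
Its even part obeys the same bounds and is a symbol. Hence $\dist(\Phi)\le(1+2\eta)/(A^{-1}-2\eta)$, and we let $\eta\to0$.
\end{proof}

\subsection{Radial Kernels}

For radial kernels we can remove both hypotheses on the weight and obtain exact equality of norms. For a weight $v$ on $\RR$ let $\cM(v)$ be the set of real polynomials $q$ with $0\le q\le v$ on $\RR$, and put
\[
S(v):=\sup\{I(q):q\in\cM(v)\}\le I(v).
\]
If $q\in\cM(v)$, then $(1+q)/2\in\cM(v)$, so $I(\max(1,q))\le S(v)+\log2$. By Lemma~\ref{l:growth},
\begin{equation}\label{e:normal}
S(v)<\infty\quad\Longrightarrow\quad\cM(v)\text{ is locally bounded on }\CC.
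\end{equation}

\begin{lemma}\label{l:increasing}
Let $v$ be a weight on $\RR$. Suppose that either (a) $v$ is finite and is a locally uniform limit on $\RR$ of polynomials $q_n\in\cM(v)$, or (b) $S(v)=\infty$. Then $v$ is the pointwise limit of an increasing sequence in $\cM(v)$.
\end{lemma}

\begin{proof}
Put $\theta_k:=1-2^{-k}$ and $s_0:=0$. We construct polynomials with $s_k\le s_{k+1}$, $s_k\le\theta_kv$ and $s_k\to v$.

(a) If the degrees in $\cM(v)$ are bounded, then $v$ is a polynomial and there is nothing to prove. Otherwise, given $s_k$, choose $r\in\cM(v)$ of larger degree. Then $2^{-k-2}r\ge s_k$ outside a compact interval $K\supset[-k,k]$. Set
\[
s_{k+1}:=(\theta_k+2^{-k-2})q_n+2^{-k-2}r,
\]
with $n$ so large that the first summand is at least $\theta_kv$ on $K$. Then $s_k\le s_{k+1}\le\theta_{k+1}v$ on $\RR$, and $s_{k+1}\ge\theta_kv$ on $[-k,k]$.

(b) For $R>0$ let $v_R$ be the weight equal to $1$ on $[-R,R]$ and to $v$ elsewhere. We claim that $S(v_R)=\infty$. Take $q_n\in\cM(v)$ with $I(q_n)\to\infty$, and put $m_n:=\max(1,\max_{[-R,R]}q_n)$, so that $q_n/m_n\in\cM(v_R)$. If $S(v_R)$ were finite, then $m_n\to\infty$. By \eqref{e:normal}, a subsequence of $q_n/m_n$ would converge to an entire function that has maximum $1$ on $[-R,R]$ and vanishes on $\{v<\infty\}$. This is impossible, as that set has positive measure. The claim follows. In particular the degrees in $\cM(v_R)$ are unbounded, so $v_R$ is rapid.

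Next, every $g\in\Cont_c(\RR)$ is a limit of polynomials in the seminorm $\sup|\cdot|/\sqrt{v_R}$. This is the classical argument from Bernstein's problem. If it failed, some linear functional on the span of $\Cont_c(\RR)$ and the polynomials, bounded by the seminorm, would vanish on the polynomials but not on $\Cont_c(\RR)$. On $\Cont_c(\RR)$ it is given by a real measure $\nu\ne0$, and $\int\sqrt{v_R}\ud|\nu|\le1$ by lower semicontinuity. Each polynomial is the limit in the seminorm of its continuous cut-offs, so $\nu$ annihilates polynomials. Choose $|h_n|^2\in\cM(v_R)$ with $|h_n|^2\ge1/2$ and $I(|h_n|^2)\to\infty$, where $h_n$ has no zeros in the upper half-plane. By Harnack's inequality $|h_n|\to\infty$ throughout that half-plane, while $|h_n(z)\cC_1(z)|\le1/\Imag z$ by \eqref{e:cauchy}. So $\cC_1=0$ there. Its imaginary part is a multiple of the Poisson integral of $\nu$, whence $\nu=0$, a contradiction.

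Now take $u_k\in\Cont_c(\RR)$ with $0\le u_k\uparrow v$. Given $s_k$, let $g:=\max(\theta_ku_k-s_k,0)^{1/2}$, and let $[-R,R]$ contain the support of $u_k$. As $g$ is bounded and $v_R\geq1$, there is a real polynomial $p$ with $|p^2-g^2|\le2^{-k-1}v_R$. Then $s_{k+1}:=s_k+p^2$ satisfies
\[
\theta_ku_k-2^{-k-1}\le s_{k+1}\le\theta_{k+1}v\quad\text{on }\RR.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:radial}
Let $\Phi$ be a radial function on $\Rd$, $d\ge1$, with the weight $w(\xi)=v(|\xi|)$, where $v$ is even. The following are equivalent.
\begin{itemize}
\item[(i)] $\Nat_\Phi\equiv\Hp$ for a vector $\vP$ made up of operators $a_n(\Delta)$ and $b_n(\Delta)\nabla$ with real polynomials $a_n,b_n$.
\item[(ii)] $\Nat_\Phi\equiv\Hp$ for some finite or countable $\vP$.
\item[(iii)] $\dist(\Phi)=1$.
\item[(iv)] $S(v)=I(v)$, where both sides may be infinite.
\end{itemize}
If these conditions hold and $v<\infty$ almost everywhere, then $\Phi$ is a Green function of $\vP^{\ast T}\vP$. If they hold and $I(v)<\infty$, then $v$ agrees almost everywhere with an entire function of type zero that is a locally uniform limit of members of $\cM(v)$.
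\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii). Assume (iii), let $A>1$, and take a symbol with $l\le w\le A^2l$ almost everywhere. Then $l_N\le w$ everywhere. The mean $q_N(t)$ of $l_N(t\theta)$ over the unit sphere is a polynomial in $\cM(v)$. It increases with $N$ to a limit that is at least $v(t)/A^2$ for almost every $t$. By monotone convergence $S(v)\ge I(v)-2\log A$, and (iv) follows.

Assume (iv). We first show that an increasing sequence of nonnegative polynomials converges to $v$ almost everywhere. If $I(v)=\infty$, this is Lemma~\ref{l:increasing}(b). If $I(v)<\infty$, choose $q_n\in\cM(v)$ with $I(v/q_n)\to0$. Since $\log(v/q_n)\ge0$, a subsequence converges to $v$ almost everywhere. By \eqref{e:normal}, a further subsequence converges locally uniformly on $\CC$ to an entire function $V$. Thus $V=v$ almost everywhere. Lemma~\ref{l:growth} gives $\log^+|V(z)|\le3I_{|z|}(v)=o(|z|)$, so $V$ is of type zero. By continuity $V$ is a weight and $q_n\in\cM(V)$. Lemma~\ref{l:increasing}(a), applied to $V$, provides the sequence.

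Thus $v$ is almost everywhere a series of nonnegative polynomials, each of which is a sum of two squares. Taking even parts, we obtain
\[
v(t)=\sum_n\big(a_n(-t^2)^2+t^2b_n(-t^2)^2\big)\quad\text{a.e.}
\]
with real polynomials $a_n,b_n$. For $t=|\xi|$ the right side is the symbol belonging to the operators in (i). This proves (i). The statement on Green functions is Theorem~\ref{t:direct}(b).
\end{proof}

\begin{remark}
For $d=1$ every even function is radial, so the theorem covers all kernels. For a radial kernel satisfying the hypotheses of Theorem~\ref{t:distortion}, the two theorems together say that $\Nat_\Phi$ is isometrically a generalized Sobolev space if and only if its norm is monotone.
\end{remark}

\subsection{Kernels with Log-Convex Spectral Decay}

A finite rapid weight $W$ on $\RR$ is called \emph{regular} if $W=1$ on $[-1,1]$ and $\psi(s):=\log W(e^s)$ is convex. The first lemma is a variant of a construction of Erd\H os and K\H ov\'ari \cite{ErdKov56}; see also \cite{AbaDou18}.

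\begin{lemma}\label{l:series}
For a regular $W$ there are a power series $U$ in $t^2$ with nonnegative coefficients, numbers $1=y_0\le y_1\le\cdots\to\infty$ and a constant $C$ such that $1/7\le U\le W$ and
\begin{equation}\label{e:series}
I_y(W/U)\le C+2|\log(y/y_n)|\qquad\text{for all }y>0,\ n\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_n$ be the support line of $\psi$ of slope $2n$. It touches $\psi$ at a point $s_n$, where $0=s_0\le s_1\le\cdots\to\infty$. Put $\tau:=\max_n\lambda_n$. For $s\le0$ both $\psi$ and $\tau$ vanish, and on $[s_j,s_{j+1}]$ the slope of $\psi$ lies between $2j$ and $2j+2$. Hence
\begin{equation}\label{e:tropical}
0\le\psi(s)-\tau(s)\le2\min_n|s-s_n|.
\end{equation}
The intervals $J_n:=\{\lambda_n\ge\tau-1\}$ cover $\RR$, and each point lies in finitely many of them. Discarding redundant intervals one after another leaves a subcover $J_{n_0},J_{n_1},\ldots$, with $0=n_0<n_1<\cdots$, in which no point lies in three intervals.

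At $s_{n_k}$ we have $\tau=\lambda_{n_k}\ge\lambda_{n_{k+1}}\ge\lambda_{n_{k+2}}$. Therefore $\lambda_{n_{k+2}}\le\lambda_{n_k}-1$ at this point, and hence to the left of it. In the same way $\lambda_{n_k}\le\lambda_{n_{k+2}}-1$ at $s_{n_{k+2}}$ and to the right of it. For fixed $s$, split the indices $k$ by parity and according to whether $s_{n_k}\ge s$. Each of the four resulting sums is dominated by a geometric series, so
\[
e^{\tau-1}\le\sum_ke^{\lambda_{n_k}}\le\frac{4e^\tau}{1-e^{-1}}\le7e^\tau .
\]
Let $U(t):=\frac17\sum_k\exp\lambda_{n_k}(\log|t|)$ and $y_n:=e^{s_n}$. By \eqref{e:tropical},
\[
0\le\log\frac{W(t)}{U(t)}\le\log(7e)+2\big|\log(|t|/y)\big|+2|\log(y/y_n)|.
\]
Integration against the Poisson kernel at $iy$ gives \eqref{e:series}.
\end{proof}

In one variable, results of the following kind go back to Khachatryan \cite{Kha62} (see \cite[Chapter~VI]{Koo88}), and log-convex weights were studied by Borichev \cite{Bor01}. We need a version in $d$ variables for functions that are only $O(\sqrt W)$, and we prove it by adapting the classical argument.

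\begin{lemma}\label{l:closure}
Let $W$ be regular with $I(W)<\infty$, and put $\rho(\xi):=W(|\xi|)^{1/2}$. Let $\cA$ be the space of locally uniform limits on $\Rd$ of sequences of real polynomials that are uniformly $O(\rho)$. Then $\cA$ contains every real entire function $f$ of type zero with $f=O(\rho)$ on $\Rd$.
\end{lemma}

\begin{proof}
Let first $d=1$ and $|f|\le\rho$. Let $\nu$ be a real measure with $\int\rho\ud|\nu|<\infty$ that annihilates polynomials. We show that $\int f\ud\nu=0$.

Write the partial sums of $U$ as $|h_n|^2$, where $h_n$ has no zeros in the upper half-plane. By Lemma~\ref{l:growth} a subsequence of $h_n$ converges to an entire function $H$, and $|H(iy)|^2=\exp I_y(U)$ by monotone convergence. Dominated convergence and \eqref{e:cauchy} give $\int H\ud\nu=0$ and $H\cC_1=\cC_H$. For each $\nu$-integrable $g$ we have $-iy\,\cC_g(iy)\to\int g\ud\nu$ as $y\to\infty$. Hence $H(iy)\cC_1(iy)=o(1/y)$, and by (E2)
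\begin{equation}\label{e:small}
|f(iy)\cC_1(iy)|\le o(1/y)\exp\big(\tfrac12I_y(W/U)\big).
\end{equation}
By \eqref{e:series}, the right side is $o(1)$ as $y\to\infty$ and is $o(1/y)$ along $y=y_n$. Consider
\[
E(z):=\int\frac{f(t)-f(z)}{t-z}\ud\nu(t)=\cC_f(z)-f(z)\cC_1(z).
\]
The integrand is bounded by $|f(t)|+|f(z)|+\max_{|\zeta-z|\le1}|f'(\zeta)|$, so $E$ is a real entire function of type zero. By \eqref{e:small} it tends to zero along the imaginary axis, so $E=0$ by (E1). Consequently
\[
\int f\ud\nu=\lim_{n\to\infty}(-iy_n)f(iy_n)\cC_1(iy_n)=0.
\]

Let $Y\subset\Cont_0(\RR)$ consist of the polynomials divided by $\rho$. We have shown that $f/\rho$, viewed as an element of $\Cont_0(\RR)^{\ast\ast}$, lies in the unit ball of $Y^{\perp\perp}=Y^{\ast\ast}$. By Goldstine's theorem it is in the weak-star closure of the unit ball of $Y$. On each compact interval it is therefore in the weak closure, and by Mazur's theorem in the uniform closure, of that ball. So there are polynomials $p_k$ with $|p_k|\le\rho$ that converge locally uniformly to $f$. By Lemma~\ref{l:growth} and Vitali's theorem they converge locally uniformly on $\CC$.

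Now let $d\ge2$. By Lemma~\ref{l:hump}, a member of $\cA$ bounded by $\rho$ is a limit of polynomials bounded by $\rho$. Hence $\cA$ is closed under locally uniform limits of sequences that are uniformly $O(\rho)$. Average $f$ on each sphere about the origin against the normalized kernel $c_N(1+\theta\cdot\theta')^N$. The averages are uniformly $O(\rho)$ and converge locally uniformly to $f$. By the Funk--Hecke formula each is a finite linear combination of functions
\[
r\theta\mapsto Z(\theta)g(r),\qquad g(t):=\int_{|\theta'|=1}f(t\theta')Z(\theta')\ud\theta',
\]
where $Z$ is a real spherical harmonic of some degree $m$. The function $g$ is real, of type zero and $O(\sqrt W)$, and its Taylor series contains only the powers $t^{m+2j}$, $j\ge0$. Approximate $g$ by polynomials as above, keep the part with the parity of $m$, and delete the terms of degree less than $m$, whose coefficients tend to zero. The resulting $p_k$ are uniformly $O(\sqrt W)$ and converge to $g$, and $Z(\theta)p_k(r)$ is a polynomial in $r\theta$. So the averages lie in $\cA$, and hence so does $f$.
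\end{proof}

\begin{theorem}\label{t:logconvex}
Let $\Phi$ have a weight $w(\xi)\asymp W(|\xi|)$ on $\Rd$, where $W$ is regular.
\begin{itemize}
\item[(a)] Let $I(W)<\infty$ and $1\le A<\infty$. Then $\dist(\Phi)\le A$ if and only if there are real entire functions $f_1,f_2,\ldots$ of type zero with
\[
\sum_jf_j^2\le w\le A^2\sum_jf_j^2\quad\text{a.e. on }\Rd.
\]
\item[(b)] Let $w(\xi)=v(|\xi|)$ be radial. Then $\Nat_\Phi\equiv\Hp$ for some $\vP$ if and only if $I(W)=\infty$ or $v$ agrees almost everywhere with an entire function of type zero.
\end{itemize}
\end{theorem}

\begin{proof}
(a) As $W$ is nondecreasing on $[0,\infty)$, we have $\log w(\xi)\le C+\sum_j\log W(\sqrt d\,\xi_j)$. Hence $I_y(w)\le C+d\,I_{\sqrt dy}(W)$, which is finite and $o(y)$, and Theorem~\ref{t:distortion} applies. If $\dist(\Phi)\le A$, write the function $u$ of that theorem as $|F|^2$ by Lemma~\ref{l:compact}. The components of $F$ are of type zero by \eqref{e:growth}.

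Conversely, given the $f_j$, Lemma~\ref{l:closure} shows that $\sum_{j\le J}f_j^2\in\cD(w)$. By \eqref{e:ball} these sums lie in $\cK(w)$. By compactness so does their limit, and Theorem~\ref{t:distortion} gives $\dist(\Phi)\le A$.

(b) If $I(W)=\infty$, then $I(U)=\infty$ by \eqref{e:series}. A fixed multiple of each partial sum of $U$ lies in $\cM(v)$. So $S(v)=\infty$, and Theorem~\ref{t:radial} applies.

Let $I(W)<\infty$. Necessity is part of Theorem~\ref{t:radial}. Suppose that $v=V$ almost everywhere, with $V$ of type zero. By (E3), $V=f_1^2+f_2^2$ with real $f_1,f_2$ of type zero. Lemma~\ref{l:closure} and \eqref{e:ball} in one variable give $V\in\cK(V)$. By Lemma~\ref{l:increasing}(a), $V$ is the limit of an increasing sequence in $\cM(V)$, and $\cM(V)\subset\cM(v)$ by our choice of the version of $w$. Monotone convergence gives $S(v)=I(v)$.
\end{proof}

\section{Examples of Kernels With and Without Generalized Sobolev Norms}

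Where only a weight is given, $\Phi$ is defined by \eqref{e:weight}.

\subsection{One-Dimensional Cases}

\begin{example}[An Oscillating Weight]\label{ex:osc}
With $r:=\sqrt{|t|}$ let
\begin{align*}
v(t)&:=\big(2+\cos\tfrac r2\big)\cosh r+\big(2+\cosh\tfrac r2\big)\cos r\\
&\phantom{:}=2\sum_{n\ge0}\frac{2+\Real\,(1+i/2)^{4n}}{(4n)!}\,t^{2n}.
\end{align*}
Considering the ranges $r\le\pi/2$, $\pi/2\le r\le\pi$ and $r\ge\pi$, one finds $v\ge1$. The function $v$ is entire of type zero and comparable with the regular weight $W_0(t):=\max(1,e^{r-1})$, for which $I(W_0)<\infty$. By Theorem~\ref{t:logconvex}(b), $\Nat_\Phi\equiv\Hp$ for some $\vP$, and $\Phi$ is a Green function of $\vP^{\ast T}\vP$. Infinitely many Taylor coefficients of $v$ are negative, so the norm is not of the form $\sum_nc_n\norm{D^nf}_2^2$ with $c_n\ge0$.

The weight $e^{\sqrt{|t|}}$ defines the same set of functions but is not entire. Its kernel therefore satisfies $1<\dist(\Phi)=\mon(\Phi)<\infty$.
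\end{example}

\begin{example}[A Weight with Narrow Dips]\label{ex:dips}
Let $\varepsilon_n:=1/(4n^2)$, so that $\sum_n\varepsilon_n\le1/2$, and put
\[
v(t):=\prod_{n\ge1}\big((1-4^{-n}t^2)^2+\varepsilon_n^2\big),\qquad
W(t):=\prod_{n\ge1}\max(1,4^{-n}t^2)^2 .
\]
Then $v$ is entire of type zero, $W$ is regular and $I(W)<\infty$. For each $t$, at most one of the numbers $4^{-n}t^2$ lies in $(1/2,3/2)$. It follows that
\[
c\,W(t)/\log^4(2+|t|)\le v(t)\le C\,W(t).
\]
So $v$ satisfies the hypothesis of Theorem~\ref{t:logconvex} up to a logarithmic factor.

Let $q=|h|^2\in\cM(v)$ and $\beta_{nk}:=|1-4^{n-k}|$, which is at least $3/4$ for $k\ne n$. Then
\[
|h(\pm2^n)|\le\varepsilon_n\prod_{k\ne n}(\beta_{nk}^2+\varepsilon_k^2)^{1/2}\le e^{2/9}\varepsilon_n\prod_{k\ne n}\beta_{nk}.
\]
Interpolate $h$ at $\pm2,\ldots,\pm2^N$, where $2N>\deg h$. The Lagrange polynomials of the nodes $\pm2^n$ have modulus $\frac12\prod_{k\le N,\,k\ne n}\beta_{nk}^{-1}$ at the origin, and $\beta_{nk}<1$ for $k>N$. Hence $|h(0)|\le e^{2/9}/2$, so $q(0)<1/2$, whereas $v(0)>1$. Thus $v$ is not a locally uniform limit of members of $\cM(v)$. By Theorem~\ref{t:radial} no $\vP$ gives $\Nat_\Phi\equiv\Hp$. In particular, condition (iv) cannot be replaced in general by the requirement that $I(v)=\infty$ or $v$ be of type zero.
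\end{example}

\subsection{$d$-Dimensional Cases}

\begin{example}[Classical Radial Kernels]
The Mat\'ern function has $v(t)=(\sigma^2+t^2)^s$ with $s>d/2$, and $I(v)<\infty$. By Theorem~\ref{t:radial}, it has a generalized Sobolev norm only if $s$ is an integer, even when countably many operators are allowed.

For the Gaussians and the integrable inverse multiquadrics, $v(t)\ge c\cosh(t/2)$. The Taylor polynomials of this minorant give $S(v)=\infty$, so condition (iv) holds.

No compactly supported radial kernel, in particular no Wendland function, has a generalized Sobolev norm. Indeed, $\varphi(t):=\hat\Phi(te_1)$ is bounded and of exponential type, so $I(v)<\infty$ by (E4). Theorem~\ref{t:radial} would give an entire $V$ of type zero with $V\varphi=\kappa$. Such a $V$ has no zeros and is therefore constant, which contradicts $1/w\in\Leb_1$.
\end{example}

\begin{example}[Nonradial Kernels]\label{ex:motzkin}
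Let $d\ge2$ and $V(t):=\sum_{n\geq0}t^{2n}/(4n)!$, so that $V\asymp W_0$. The weight $(2V(|\xi|)-V(\xi_1))^2$ is comparable with $W_0(|\xi|)^2$ and is the square of a real function of type zero. By Theorem~\ref{t:logconvex}(a) its kernel has distortion $1$.

Now let
\[
m(\xi):=\xi_1^4\xi_2^2+\xi_1^2\xi_2^4-3\xi_1^2\xi_2^2+2,\qquad
w_\varepsilon(\xi):=m(\xi)+\varepsilon V(|\xi|),\quad0<\varepsilon\le1.
\]
The polynomial $m$ is Motzkin's polynomial plus one, so $m\ge1$. It is not a sum of squares of polynomials: these could contain only the monomials $1$, $\xi_1\xi_2$, $\xi_1^2\xi_2$, $\xi_1\xi_2^2$, and the coefficient of $\xi_1^2\xi_2^2$ would be nonnegative. Each $w_\varepsilon$ is entire of type zero and comparable with $W_0(|\xi|)$.

Nevertheless the distortion exceeds $1$ for all small $\varepsilon$. Otherwise Theorem~\ref{t:distortion} would give $w_\varepsilon\in\cK(w_\varepsilon)\subset\cK(w_1)$ along a sequence $\varepsilon\to0$, and hence $m\in\cK(w_1)$. By Lemma~\ref{l:compact}, $m=\sum_jf_j^2$ with real $f_j$ of type zero. By (E1), applied on lines through the origin, the $f_j$ are polynomials of degree at most $3$. Diagonalizing their Gram matrix writes $m$ as a finite sum of squares, a contradiction.

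So Theorem~\ref{t:logconvex}(b) fails without radial symmetry. By Theorem~\ref{t:distortion} the failure is witnessed by two functions with $\norm{Qf}_2\le\norm{Qg}_2$ for every $Q$ and $\norm f_\Phi>\norm g_\Phi$.
\end{example}

\section{Extensions and Future Work}

Theorems~\ref{t:direct} and~\ref{t:radial} describe completely which radial kernels belong to generalized Sobolev spaces. For nonradial kernels our results leave two questions. We have not decided whether the infimum defining $\dist(\Phi)$ in Theorem~\ref{t:distortion} is attained. Nor do we know whether $\dist(\Phi)=\mon(\Phi)$ for every rapid weight with $I(w)=\infty$, where the compactness in Lemma~\ref{l:compact} is no longer available.

Our spaces lie in $\Leb_2(\Rd)$, as in \cite{Ye11}. The larger spaces of \cite{FasYe11} correspond to weights that vanish at the origin, and a converse theorem for them would cover conditionally positive definite kernels. It would also be useful to have bounds on the orders of the operators $P_n$, which the constructions above do not provide.

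\end{document}
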